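\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Tanaka's Equation Has at Most Three Fixed Points\\
for Sparse and Approximately Sparse Gaussian Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper classifies the performance regions of noisy compressed sensing
for real i.i.d.\ signals drawn from a mixture of two zero mean Gaussians,
including the sparse Gaussian signal. We prove that Tanaka's equation has
at most three fixed points, for every sparsity rate, variance ratio, noise
level, and measurement rate. For large i.i.d.\ Gaussian matrices, the
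minimum mean square error therefore jumps along at most one curve, and
belief propagation is suboptimal only in a strip bounded by this curve and
one other. The two curves are analytic, they meet at a single point, and
they exist if and only if the variance ratio is below a critical value.
For exactly sparse signals we also find the low noise asymptotics of the
thresholds. The bound of three extends to the fixed point equation for
row-orthogonal matrices, but it can fail if the nonzero entries are
Gaussian with a nonzero mean. The main tool is a third order differential
inequality for the Fisher information.
\end{abstract}

\section{Introduction}
\subsection{Motivation}
In compressed sensing (CS), a signal of length $N$ is estimated from
$M\approx RN$ noisy linear measurements. For an i.i.d.\ signal and a large
i.i.d.\ Gaussian matrix, the error is governed by a scalar equation due to
Tanaka \cite{Tanaka,GuoVerdu}. The minimum mean square error (MMSE) comes
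from the fixed point with the lowest free energy, while belief propagation
(BP) reaches the smallest fixed point. The qualitative behavior of the
system thus depends on how many fixed points there are, and on how they
move with the measurement rate $R$ and the inverse noise level $\gamma$.

Zhu and Baron \cite{ZhuBaron} examined this question numerically for
sparse Gaussian signals. They found at most three fixed points, and three
thresholds $R_c(\gamma)<R_l(\gamma)<R_{bp}(\gamma)$ that divide the
$(R,\gamma)$ plane into \emph{performance regions}. They left open whether
$R_{bp}(\gamma)$ converges as $\gamma\to\infty$. Krzakala et al.\
\cite{Krzakala} computed similar diagrams. Barbier et al.\ \cite{Approx}
did so for approximately sparse signals, and observed that the thresholds
disappear once the small entries are large enough.

Tanaka's prediction has since been proved \cite{RP,BMDK,GLM}. These proofs
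reduce the CS problem to the scalar equation, but they do not count its
solutions. Some of them take the count as a hypothesis: Reeves and Pfister
\cite{RP} assume a single crossing property, and Barbier et al.\
\cite{BMDK} assume at most three fixed points. The low noise limit is
understood from the work of Wu and Verd\'u \cite{WuVerdu}. At finite noise
levels we know of no earlier proof of the diagram, even for one sparse
Gaussian distribution.

\subsection{Contribution}
We consider real signals whose entries are $\mathcal N(0,1)$ with
probability $p\in(0,1)$ and $\mathcal N(0,\eps)$ otherwise, where
$0\le\eps<1$. Up to scale, this is the general mixture of two distinct
zero mean Gaussians, and $\eps=0$ is the sparse Gaussian signal. The main
result is that \emph{the diagram of \cite{ZhuBaron} is the only one with
multiple fixed points that occurs in this family}.
\begin{itemize}
\item \textbf{Number of fixed points:} There are never more than three.
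Multiple fixed points occur for some $(R,\gamma)$ if and only if $\eps$ is
below a critical value $\eps_*(p)>0$.
\item \textbf{Thresholds:} If $\eps<\eps_*(p)$, then $R_c<R_l<R_{bp}$ are
analytic, strictly decreasing curves that leave from one critical point.
They separate four regions, which we number as in \cite{ZhuBaron}.
\begin{enumerate}
\item \textbf{Region 4} ($R<R_c$) and \textbf{Region 1} ($R>R_{bp}$) have
one fixed point.
\item \textbf{Region 2} ($R_c<R<R_l$) has three, and the smallest
minimizes the free energy.
\item \textbf{Region 3} ($R_l<R<R_{bp}$) has three, and the largest
minimizes the free energy.
\end{enumerate}
For i.i.d.\ Gaussian matrices in the large system limit, the MMSE jumps
only across $R_l$. BP is optimal in Regions 1, 2, and 4, and strictly
suboptimal in Region 3.
\item \textbf{Low noise:} For $\eps=0$ and $\gamma\to\infty$, the
threshold $R_{bp}$ converges to a limit in $(p,1)$ with error of order
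$1/\gamma$. The thresholds $R_l$ and $R_c$ converge to $p$ with errors of
order $1/\ln\gamma$ and $\gamma^{-1/3}\ln\gamma$. We give all three
constants.
\item \textbf{Scope:} The fixed point equation for row-orthogonal matrices
also has at most three solutions. In contrast, a sparse signal whose
nonzero entries are $\mathcal N(m,1)$ can have five or more fixed points.
\end{itemize}
The last example shows that the bound is not a general property of sparse
signals with a smooth, log-concave distribution of nonzero entries. We
derive it from one inequality, \eqref{eq.main} below, for the Fisher
information of the scalar channel.

\subsection{Organization}
Section II sets up the model and states the known results that we use.
Section III proves the Fisher information inequality. Section IV derives
the regions and thresholds, and Section V applies them to the MMSE and to
BP. Section VI lists what remains open.

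\section{Background}
The signal $x\in\mathbb R^N$ has i.i.d.\ entries distributed as
\begin{equation}\label{eq.prior}
X_\eps\sim p\,\mathcal N(0,1)+(1-p)\,\mathcal N(0,\eps).
\end{equation}
The decoder knows this distribution, $\gamma$, and $\Phi$, and observes
\begin{equation*}
y=\sqrt\gamma\,\Phi x+z .
\end{equation*}
Here $\Phi\in\mathbb R^{M\times N}$ has i.i.d.\ $\mathcal N(0,1/N)$
entries, and $z$ is standard Gaussian. In the large system limit,
$N\to\infty$ and $M/N\to R>0$. Errors are per entry, and logarithms are
natural.

Let $Z\sim\mathcal N(0,1)$, and write $\mmse_\eps(t)$ and $I_\eps(t)$ for
the MMSE and mutual information of the scalar channel $\sqrt t\,X_\eps+Z$.
The Fisher information of its output is
\begin{equation*}
J_\eps(t)=1-t\mmse_\eps(t)>0 .
\end{equation*}
The function $\mmse_\eps$ is strictly decreasing and real analytic for
$t>0$ \cite{GWSV}, and $I_\eps'=\frac12\mmse_\eps$ \cite{GSV}.

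Tanaka's equation is $1/\eta=1+\gamma\mmse_\eps(\eta\gamma R)$. In terms
of $t=\eta\gamma R$, it reads
\begin{equation}\label{eq.TE}
R=\cR(t),\qquad\text{where}\qquad \cR(t)=1-J_\eps(t)+\frac t\gamma .
\end{equation}
We call the solutions $t>0$ the \emph{fixed points}. Since $\cR(0)=0$ and
$\cR(\infty)=\infty$, there is at least one. The free energy and its
derivative are
\begin{equation}\label{eq.FE}
E(t)=I_\eps(t)+\frac R2(\eta-1-\ln\eta),\qquad
E'(t)=\frac{\cR(t)-R}{2t},
\end{equation}
so the minimum of $E$ is attained at a fixed point.

Two known results connect these quantities to the CS problem.
\begin{enumerate}
\item \emph{BP} \cite{BM}. By BP we mean its large system form,
approximate message passing with posterior mean denoisers. Its mean square
error after $k$ iterations converges to $\mmse_\eps(t^{(k)})$, where
$t^{(0)}=0$ and $t^{(k+1)}=\gamma R/(1+\gamma\mmse_\eps(t^{(k)}))$. This
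sequence increases to the smallest fixed point.
\item \emph{MMSE} \cite{RP}. Fix $\gamma$, and let $t^\circ(R)$ minimize
$E$. Suppose that the graph of $t^\circ$, with its jumps filled in,
crosses the curve $R=\cR(t)$ at most once. Then the MMSE converges to
$\mmse_\eps(t^\circ(R))$ at every continuity point of $t^\circ$. (The
signal must have a finite fourth moment, as it does here.)
\end{enumerate}
We also use a moment inequality of Borell \cite{Borell}. If $h\ge0$ is
log-concave and integrable on $(0,\infty)$, then
\begin{equation}\label{eq.Borell}
\nu\longmapsto\frac1{\Gamma(\nu)}\int_0^\infty w^{\nu-1}h(w)\,dw
\quad\text{is log-concave on }(0,\infty).
\end{equation}

\section{Fisher information of the scalar channel}
By \eqref{eq.TE}, we have $\cR'=1/\gamma-J_\eps'$. To count fixed points,
we must therefore find the shape of $J_\eps'$ where it is positive. We
treat $\eps=0$ first, and then deduce the general case.

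\subsection{Sparse Gaussian signals}
Write $J=J_0$, and denote its argument by $s$.

\begin{theorem}\label{thm.main}
For every $p\in(0,1)$ there is an $s_*>0$ such that $J'<0$ on $(0,s_*)$,
$J'>0$ on $(s_*,\infty)$, and $J''(s_*)>0$. Moreover,
\begin{equation}\label{eq.main}
(1+s)J'''(s)+\tfrac52J''(s)<0\qquad\text{for all }s\ge s_* .
\end{equation}
As $s\to\infty$, we have $J'(s)\to0$ and
\begin{equation}\label{eq.tail}
1-p-J(s)\sim C_p\,s^{-1/2}(\ln s)^{3/2},\qquad
C_p=\frac{\sqrt2\,p}{3\sqrt\pi}.
\end{equation}
\end{theorem}

Inequality \eqref{eq.main} says that $J'$ is a concave function of
$(1+s)^{-3/2}$ wherever it is positive. The proof expresses the relevant
derivatives through moments of two log-concave weights. Positivity of $J'$
confines one ratio of these moments to an interval, and on that interval
\eqref{eq.main} reduces to the sign of a quadratic.

\begin{proof}
\emph{Step 1: an integral formula.}
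Let $X_0=BG$, with $B$ Bernoulli$(p)$ and $G$ standard Gaussian, and let
$Y=\sqrt s\,X_0+Z$. Define
\begin{equation*}
S(w)=\Big(1+\frac{p}{1-p}\,\frac{e^{sw/2}}{\sqrt{1+s}}\Big)^{-1},\qquad
f(w)=\frac{w^{1/2}e^{-w/2}}{\sqrt{2\pi}},\qquad P=\int Sf .
\end{equation*}
All integrals in this proof are over $(0,\infty)$. The posterior
probability $\pi=\Pr(B=1\mid Y)$ satisfies $1-\pi=S(Y^2/(1+s))$.
Conditioning on $B$ and substituting $w=Y^2/(1+s)$ gives
\begin{equation}\label{eq.mmse}
\mmse_0(s)=\frac p{1+s}+\frac{s}{(1+s)^2}\E\big[Y^2\pi(1-\pi)\big]
=\frac{p(1+sP)}{1+s}.
\end{equation}
Hence $1-p-J=p(s^2P-1)/(1+s)$. With
$\mu=\ln\frac{1-p}p+\frac12\ln(1+s)$, the substitution $w=2\tau/s$ gives
\begin{equation*}
P=\frac{2}{\sqrt\pi\,s^{3/2}}\int
\frac{\tau^{1/2}e^{-\tau/s}}{1+e^{\tau-\mu}}\,d\tau
\sim\frac{4\mu^{3/2}}{3\sqrt\pi\,s^{3/2}}\qquad(s\to\infty).
\end{equation*}
This proves \eqref{eq.tail}. In particular, $J'$ is positive somewhere.

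\emph{Step 2: derivatives.}
Put
\begin{equation*}
u=\frac1{1+s}\in(0,1),\qquad D=u\frac d{du}=-(1+s)\frac d{ds},\qquad
\theta=(1-u)D .
\end{equation*}
Direct differentiation gives
\begin{equation}\label{eq.rules}
\partial_wS=-\tfrac s2S(1-S),\qquad
\theta S=-(w-u)\,\partial_wS,\qquad
(w^nf)'=\tfrac12\big[(2n+1)w^{n-1}-w^n\big]f .
\end{equation}
Let $\omega=-\partial_w(S^2)=sS^2(1-S)$. For $n\ge-1$, define
\begin{equation*}
b_n=\int w^nS^2f,\qquad c_n=\int w^n\omega f,\qquad
\text{and put}\qquad Q=\tfrac12(b_0-b_1).
\end{equation*}
The derivatives of $S$ grow at most polynomially in $w$, locally uniformly
in $s$, so we may differentiate under the integrals. Integration by parts
leaves no boundary terms, because $f(0)=0$.

By \eqref{eq.rules}, $\theta(S^2)=(w-u)\omega$, and so
$\theta\omega=-\partial_w((w-u)\omega)$. For $n\ge0$ we obtain
\begin{align}
2c_n&=(2n+1)b_{n-1}-b_n,\label{eq.cb}\\
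\theta b_n&=c_{n+1}-uc_n,\label{eq.db}\\
2\theta c_n&=-c_{n+1}+(2n+1+u)c_n-(2n+1)uc_{n-1}.\label{eq.dc}
\end{align}
Similarly, $s\int wS(1-S)f=\int(3-w)Sf$. Adding $\int wS(1-S)f$ to both
sides gives $(1+s)\int wS(1-S)f=3P-b_1$. Therefore
\begin{equation*}
DP=\tfrac12\int S(1-S)\big[(1+s)w-1\big]f=P+Q .
\end{equation*}
By \eqref{eq.mmse}, $J=1-p(1-u)-p(1-u)^2P/u$. Thus
$\varphi=J'(s)/p=-uDJ/p$ equals
\begin{equation}\label{eq.phi}
\varphi=(1-u)^2Q-2u(1-u)P-u^2 .
\end{equation}
As $u\to0$, we have $S\to0$ pointwise, and hence $\varphi\to0$.

Let $Q_1=\theta Q$ and $Q_2=\theta Q_1$. Differentiating \eqref{eq.phi}
twice gives
\begin{align*}
D\varphi&=(1-u)Q_1-4u(1-u)Q-(4u-6u^2)P-2u^2,\\
D^2\varphi&=Q_2-5uQ_1-(8u-14u^2)Q-(8u-18u^2)P-4u^2 .
\end{align*}
From \eqref{eq.db}, \eqref{eq.dc}, and $\theta u=u(1-u)$,
\begin{align*}
2Q_1&=-c_2+(1+u)c_1-uc_0,\\
4Q_2&=c_3-(6+2u)c_2+(3+12u-u^2)c_1-(6u+2u^2)c_0+u^2c_{-1}.
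\end{align*}
Combining these four formulas, we find
\begin{equation}\label{eq.key}
D^2\varphi-\tfrac32D\varphi
=\tfrac14\Lambda-(2u-8u^2)Q-(2u-9u^2)P-u^2,
\end{equation}
where $\Lambda=4Q_2-2(3+7u)Q_1$, that is,
\begin{equation}\label{eq.Lambda}
\Lambda=c_3-(3-5u)c_2+(2u-8u^2)c_1-(3u-5u^2)c_0+u^2c_{-1}.
\end{equation}

\emph{Step 3: moment inequalities.}
The functions $S$ and $1-S$ are log-concave in $w$. Applying
\eqref{eq.Borell} to $e^{-w/2}S^2$ and to $e^{-w/2}\omega$ gives
\begin{equation}\label{eq.upper}
b_0b_2\le\tfrac53b_1^2,\qquad c_1c_3\le\tfrac75c_2^2 .
\end{equation}
Also, $\partial_w\omega=-\frac s2(2-3S)\omega\ge-s\omega$. Multiplying by
$w^nf$ and integrating by parts gives
\begin{equation}\label{eq.lower}
(2n+1)c_{n-1}\le(1+2s)c_n=\frac{2-u}{u}\,c_n\qquad(n\ge0).
\end{equation}

\emph{Step 4: an interval that contains $\{\varphi\ge0\}$.}
Let $\beta=b_1/b_0$, and define
\begin{equation*}
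\cU=\{u\in(0,1):\beta+4u<1\}.
\end{equation*}
If $\varphi\ge0$, then \eqref{eq.phi} gives $(1-u)Q>2uP\ge2ub_0$. Since
$Q=b_0(1-\beta)/2$, this implies $u\in\cU$. Thus $\cU$ is nonempty, and
$\varphi<0$ outside it.

Let $\operatorname{Var}$ and $\operatorname{Cov}$ refer to the probability
density $S^2f/b_0$, whose mean is $\beta$. By \eqref{eq.db},
\begin{equation*}
b_0\,\theta\beta=(c_2-\beta c_1)-u(c_1-\beta c_0).
\end{equation*}
By \eqref{eq.cb}, the first bracket equals
$b_0(\beta-\frac12\operatorname{Var}w)$. By the definition of $\omega$,
the second equals $sb_0\operatorname{Cov}(w,1-S)$. Now
$\operatorname{Var}w\le\frac23\beta^2$ by \eqref{eq.upper}, and
$\operatorname{Var}S\le\frac14$. Since $us=1-u<1$, the Cauchy--Schwarz
inequality yields
\begin{equation*}
\theta\beta\ge\beta\Big(1-\frac\beta3-\frac1{\sqrt6}\Big)>0
\qquad\text{whenever }\beta\le1 .
\end{equation*}
So $\beta+4u$ is increasing in $u$ wherever it is at most $1$. It follows
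that $\cU=(0,u_1)$ for some $u_1>0$.

\emph{Step 5: concavity on $\cU$.}
Fix $u\in\cU$, and put $r=c_2/c_1$. By \eqref{eq.lower} with $n=2$, we
have $r\ge5u/2$. By \eqref{eq.cb}, $b_2\ge b_1^2/b_0$, and $\beta<1$,
\begin{equation*}
r=\frac{5b_1-b_2}{3b_0-b_1}\le\beta\,\frac{5-\beta}{3-\beta}\le2\beta .
\end{equation*}
Therefore
\begin{equation}\label{eq.range}
\tfrac52u\le r<2-8u,\qquad\text{and in particular}\qquad u<\tfrac4{21}.
\end{equation}
By \eqref{eq.lower} with $n=0$, the last two terms of \eqref{eq.Lambda}
sum to at most $(4u^2-u)c_0$, which is negative. With \eqref{eq.upper},
this gives
\begin{equation*}
\Lambda\le c_1\Psi(r),\qquad\text{where}\qquad
\Psi(r)=\tfrac75r^2-(3-5u)r+2u .
\end{equation*}
The quadratic $\Psi$ is convex, and it is negative at both ends of the
range \eqref{eq.range}:
\begin{equation*}
\Psi(\tfrac52u)=\tfrac u4(85u-22)<0,\qquad
\Psi(2-8u)=2u-\tfrac15(2-8u)(1+31u)<0 .
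\end{equation*}
The second inequality uses $2-8u>1/3$. Hence $\Lambda<0$. The other terms
in \eqref{eq.key} are also negative, because $P,Q>0$ and $u<2/9$. We
conclude that $D^2\varphi-\frac32D\varphi<0$ on $\cU$.

This means that $\varphi$ is a strictly concave function of $u^{3/2}$ on
$(0,u_1)$. It tends to $0$ as $u\to0$, it is positive somewhere, and it is
negative on $[u_1,1)$. It therefore has exactly one zero $u_*$. This zero
is simple and lies in $\cU$, and $\varphi>0$ exactly on $(0,u_*)$. Set
$s_*=1/u_*-1$. Finally, \eqref{eq.main} follows from
\begin{equation*}
p\big(D^2\varphi-\tfrac32D\varphi\big)
=(1+s)\big[(1+s)J'''+\tfrac52J''\big].\qedhere
\end{equation*}
\end{proof}

\subsection{Approximately sparse signals}
For $s\ge s_*$, define
\begin{equation}\label{eq.V}
V(s)=\frac{J'(s)}{J(s)+sJ'(s)},\qquad
\zeta_*=\max_{s\ge s_*}V(s),\qquad
\eps_*=\frac{\zeta_*}{1+\zeta_*}.
\end{equation}
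The maximum exists and is positive, since $V(s_*)=0$ and $0<V(s)<1/s$ for
$s>s_*$.

\begin{theorem}\label{thm.eps}
Let $p\in(0,1)$. If $\eps_*\le\eps<1$, then $J_\eps'\le0$ everywhere. If
$0\le\eps<\eps_*$, then $\{t:J_\eps'(t)>0\}$ is a nonempty interval, and
$J_\eps'$ tends to zero at both of its ends. On this interval $J_\eps'$
has exactly one critical point, which is a nondegenerate maximum.
\end{theorem}

\begin{proof}
We use the following consequence of \eqref{eq.main}:
\begin{equation}\label{eq.imp}
s\ge s_*\ \text{ and }\ J''(s)\ge0\quad\Longrightarrow\quad J'''(s)<0 .
\end{equation}
The derivative $V'$ has the sign of $JJ''-2J'^2$. At a zero of this
expression with $s>s_*$, we have $J''>0$. Its derivative $JJ'''-3J'J''$ is
then negative by \eqref{eq.imp}. So $V$ has a single critical point: it
increases strictly to $\zeta_*$, and then decreases strictly to zero.

The variable $X_\eps$ is distributed as $\sqrt{1-\eps}\,X_0$ plus
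independent $\mathcal N(0,\eps)$ noise. Put
\begin{equation}\label{eq.change}
\zeta=\frac\eps{1-\eps},\qquad s=\frac{(1-\eps)t}{1+\eps t},\qquad
a=1-\zeta s=\frac1{1+\eps t}.
\end{equation}
Then $\sqrt t\,X_\eps+Z$ is distributed as $a^{-1/2}(\sqrt s\,X_0+Z)$.
Hence $J_\eps(t)=aJ(s)$. Since $ds/dt=(1-\eps)a^2$,
\begin{equation*}
J_\eps'(t)=(1-\eps)K(s),\qquad\text{where}\qquad K=a^2(aJ'-\zeta J).
\end{equation*}
We have $K>0$ if and only if $s>s_*$ and $V(s)>\zeta$. These conditions
imply $\zeta s<1$, so every such $s$ corresponds to some $t$. The set
$\{K>0\}$ is thus empty if $\zeta\ge\zeta_*$, and is an interval
otherwise. At its ends $K$ tends to zero; for $\zeta=0$ this uses
$J'(\infty)=0$.

Next, $K'=aL$, where
\begin{equation*}
L=a^2J''-4\zeta aJ'+2\zeta^2J,\qquad
L'=a^2J'''-6\zeta(aJ''-\zeta J').
\end{equation*}
Suppose that $L=0$ at a point where $K>0$. There $\zeta J<aJ'$, so
$aJ''\ge2\zeta J'\ge0$. By \eqref{eq.imp}, $L'<0$. Every critical point of
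$K$ in the interval is therefore a nondegenerate maximum, and so there is
exactly one. The change of variable \eqref{eq.change} preserves this
property.
\end{proof}

\section{Performance regions}
\subsection{Regions at finite noise levels}
For $\eps<\eps_*$, let $t_0$ be the maximizer of $J_\eps'$, and define
\begin{equation*}
\gamma_0=\frac1{J_\eps'(t_0)},\qquad
R_0=1-J_\eps(t_0)+\frac{t_0}{\gamma_0}.
\end{equation*}
For $\eps\ge\eps_*$, set $\gamma_0=\infty$.

\begin{theorem}\label{thm.regions}
Let $p\in(0,1)$ and $0\le\eps<1$. If $\gamma\le\gamma_0$, then
\eqref{eq.TE} has exactly one fixed point for every $R>0$. If
$\gamma>\gamma_0$, then there are thresholds
$R_c(\gamma)<R_l(\gamma)<R_{bp}(\gamma)$ with the following properties.
\begin{enumerate}
\item There are exactly three fixed points $t_1<t_2<t_3$ for
$R_c<R<R_{bp}$, exactly two for $R\in\{R_c,R_{bp}\}$, and exactly one
otherwise.
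\item The free energy is minimized only by the smallest fixed point if
$R<R_l$, and only by the largest if $R>R_l$.
\item The thresholds are analytic and strictly decreasing in $\gamma$. As
$\gamma\downarrow\gamma_0$, all three tend to $R_0$, and $R_{bp}-R_c$ is
of order $(\gamma-\gamma_0)^{3/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Recall that $\cR'=1/\gamma-J_\eps'$, and apply Theorem~\ref{thm.eps}. If
$\gamma\le\gamma_0$, then $\cR'>0$ except at one point at most, so the
fixed point is unique. If $\gamma>\gamma_0$, then $\cR'$ has exactly two
zeros $t_-<t_+$, both simple. Thus $\cR$ increases, decreases, and then
increases again. Part 1 holds with $R_{bp}=\cR(t_-)$ and $R_c=\cR(t_+)$.

We locate $R_l$ by the usual Maxwell construction. For $R_c<R<R_{bp}$,
\eqref{eq.FE} shows that $t_1$ and $t_3$ are the local minima of $E$, and
that
\begin{equation}\label{eq.area}
A(R,\gamma)=2\big(E(t_3)-E(t_1)\big)
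=\int_{t_1}^{t_3}\big(\cR(t)-R\big)\frac{dt}t .
\end{equation}
The integrand vanishes at both limits, so
\begin{equation*}
\frac{\partial A}{\partial R}=-\ln\frac{t_3}{t_1}<0,\qquad
\frac{\partial A}{\partial(1/\gamma)}=t_3-t_1 .
\end{equation*}
As $R\downarrow R_c$, the points $t_2$ and $t_3$ merge, and $A$ has a
positive limit. As $R\uparrow R_{bp}$, the points $t_1$ and $t_2$ merge,
and $A$ has a negative limit. Hence $A$ has a unique zero $R_l$. At
$R=R_c$ and $R=R_{bp}$, the double root is not a local minimum of $E$.
This proves part 2.

The implicit function theorem shows that the thresholds are analytic, with
\begin{equation*}
\frac{dR_{bp}}{d(1/\gamma)}=t_-,\qquad
\frac{dR_l}{d(1/\gamma)}=\frac{t_3-t_1}{\ln(t_3/t_1)},\qquad
\frac{dR_c}{d(1/\gamma)}=t_+ .
\end{equation*}
All three derivatives are positive. As $\gamma\downarrow\gamma_0$, we have
$t_\pm\to t_0$. The maximum at $t_0$ is nondegenerate, so $t_+-t_-$ is of
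order $(\gamma-\gamma_0)^{1/2}$. Integrating this difference completes
part 3.
\end{proof}

\subsection{Thresholds in the low noise case}
Let $\eps=0$, and write $g=1-J$. By Theorem~\ref{thm.main}, $g$ increases
from $0$ on $(0,s_*)$ and then decreases to $p$. So $g(s)=p$ has a unique
solution $s_p$, and $s_p<s_*$. Define
\begin{equation*}
R_{bp}^\infty=g(s_*)\in(p,1),\qquad
\Delta=\int_{s_p}^\infty\big(g(s)-p\big)\frac{ds}s .
\end{equation*}
The integral is positive, and it is finite by \eqref{eq.tail}.

\begin{theorem}\label{thm.low}
Let $\eps=0$ and $p\in(0,1)$. As $\gamma\to\infty$,
\begin{align*}
R_{bp}(\gamma)&=R_{bp}^\infty+\frac{s_*}\gamma+O(\gamma^{-2}),\\
R_l(\gamma)-p&\sim\frac{\Delta}{\ln\gamma},\\
R_c(\gamma)-p&\sim\Big(\frac{4p^2}{9\pi}\Big)^{1/3}
\frac{\ln\gamma}{\gamma^{1/3}} .
\end{align*}
\end{theorem}

\begin{proof}
Since $J'(t_-)=1/\gamma$, $J'(s_*)=0$, and $J''(s_*)>0$, we have
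$t_-=s_*+O(1/\gamma)$. Substituting into $R_{bp}=g(t_-)+t_-/\gamma$ gives
the first formula.

Next, $R_c-p$ is the minimum of $g(s)-p+s/\gamma$ over $s\ge t_0$, and it
is attained at $t_+$. Taking $s=\gamma^{2/3}\ln\gamma$ in \eqref{eq.tail}
shows that the minimum is $O(\gamma^{-1/3}\ln\gamma)$. Both $g(t_+)-p$ and
$t_+/\gamma$ are positive, so each obeys this bound. This forces
$t_+=\gamma^{2/3+o(1)}$. We may therefore replace $\ln s$ by
$\frac23\ln\gamma$ in \eqref{eq.tail}. The third formula follows from
\begin{equation*}
\min_{s>0}\Big(\frac b{\sqrt s}+\frac s\gamma\Big)
=3\Big(\frac{b^2}{4\gamma}\Big)^{1/3},\qquad
b=C_p\big(\tfrac23\ln\gamma\big)^{3/2}.
\end{equation*}

Finally, fix $c>0$, and take $R=p+c/\ln\gamma$. For large $\gamma$, this
rate lies between $R_c$ and $R_{bp}$. Since $t_1<t_-\to s_*$ and
$g(t_1)\to p$, we have $t_1\to s_p$. Since $t_3>t_+$, we have
$0<g(t_3)-p=o(R-p)$, and so $t_3\sim\gamma(R-p)$. By \eqref{eq.area},
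\begin{equation*}
A=\int_{t_1}^{t_3}(g-p)\frac{dt}t+\frac{t_3-t_1}\gamma
-(R-p)\ln\frac{t_3}{t_1}\longrightarrow\Delta-c .
\end{equation*}
For large $\gamma$, it follows that $R<R_l$ if $c<\Delta$, and $R>R_l$ if
$c>\Delta$. This is the second formula.
\end{proof}

Theorems~\ref{thm.regions} and~\ref{thm.low} determine what happens to a
sparse Gaussian signal when $R$ is fixed and the noise is reduced.
\begin{enumerate}
\item If $R\le p$ or $R\ge R_0$, then the fixed point is unique at every
noise level.
\item If $p<R\le R_{bp}^\infty$, then the system passes from Region 4 to
Region 2, and then stays in Region 3.
\item If $R_{bp}^\infty<R<R_0$, then it passes once through Regions 4, 2,
3, and 1, in that order.
\end{enumerate}
They also account for the plateau in the error that was seen in
\cite{ZhuBaron}. For $p<R<R_{bp}^\infty$, the equation $g=R$ has a simple
root in $(0,s_*)$, and the smallest fixed point is within $O(1/\gamma)$ of
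it. The MMSE follows this fixed point until Region 2 ends. As
$R\downarrow p$, that happens at $\ln\gamma\sim\Delta/(R-p)$.

\subsection{Row-orthogonal matrices}
For a uniformly random $\Phi$ with $\Phi\Phi^T=I$, the replica method
\cite{Tulino} replaces \eqref{eq.TE} by
\begin{equation}\label{eq.orth}
R=1-\Big(1-\frac t\gamma\Big)J_\eps(t),\qquad 0<t<\gamma .
\end{equation}
The next statement concerns this equation only.

\begin{corollary}
For $p,R\in(0,1)$, $0\le\eps<1$, and $\gamma>0$, equation \eqref{eq.orth}
has at most three solutions. It has more than one for some $R$ if and only
if $\eps<\eps_*$ and $\gamma>(1-\eps_*)/(\eps_*-\eps)$.
\end{corollary}

\begin{proof}
Put $\zeta'=(\eps+1/\gamma)/(1-\eps)$. Under \eqref{eq.change}, the right
side of \eqref{eq.orth} becomes $1-(1-\zeta's)J(s)$, for $0<s<1/\zeta'$.
This function takes values in $(0,1)$. Its derivative is negative exactly
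where $s>s_*$ and $V(s)>\zeta'$, and it vanishes only where
$V(s)=\zeta'$. We showed in the proof of Theorem~\ref{thm.eps} that $V$
increases and then decreases. The function is therefore strictly
increasing if $\zeta'\ge\zeta_*$, and it has three monotone pieces if
$\zeta'<\zeta_*$. The last inequality is equivalent to the stated
condition.
\end{proof}

\subsection{Signals with a nonzero mean}
The assumption that both components have zero mean cannot be dropped.

\begin{proposition}
Let $0<p\le1/20$, and let the signal entries be $\mathcal N(m,1)$ with
probability $p$ and zero otherwise. For all sufficiently large $m$, there
are $R\in(p,1)$ and $\gamma$ for which Tanaka's equation has at least five
fixed points.
\end{proposition}

\begin{proof}
Write the entry as $B(m+G)$, and let $g_m(t)$ be $t$ times its scalar
MMSE. We examine $g_m$ at three scales.

First, let $e(\tau)$ be the MMSE of $B$ given $\sqrt\tau B+Z$. The
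posterior mean of $B$ has second moment at most $p^2e^\tau/(1-p)$, so
$e(\tau)\ge p-p^2e^\tau/(1-p)$. In particular, $2e(2)>p$. Revealing $G$
gives $g_m(2/m^2)\ge\E[\tau e(\tau)]$, where $\tau=2(1+G/m)^2$. By Fatou's
lemma, $g_m(2/m^2)>p$ for large $m$.

Second, at $t=1$, comparing the output with $m/2$ identifies $B$ with
error probability exponentially small in $m^2$. Following this test by the
linear estimate shows that $g_m(1)\le p/2+o(1)$ as $m\to\infty$.

Third, fix a large $m$. With $Y$ the channel output and
$\pi=\Pr(B=1\mid Y)$,
\begin{equation*}
g_m(t)-p=-\frac p{1+t}
+t\,\E\Big[\pi(1-\pi)\Big(\frac{m+\sqrt t\,Y}{1+t}\Big)^2\Big].
\end{equation*}
As $t\to\infty$, the event $1\le Y\le2$ has probability bounded away from
zero, and on it $\pi$ is of order $t^{-1/2}$. The last term is thus at
least a constant times $t^{-1/2}$, so $g_m(t)>p$ for large $t$. Also,
$g_m(t)\to p$ by \cite{MMSEdim}.

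Choose $t'>1$ with $g_m(t')>p$. Then choose $R>p$ below both $g_m(2/m^2)$
and $g_m(t')$, and $t''>t'$ with $g_m(t'')<R$. For large $\gamma$, the
function $g_m(t)+t/\gamma-R$ alternates in sign at
$t=0,\,2/m^2,\,1,\,t',\,t'',\,\infty$.
\end{proof}

\section{Performance of Belief Propagation}
We now return to the CS problem with i.i.d.\ Gaussian matrices. The error
of BP is understood with $N\to\infty$ first, and then the number of
iterations tending to infinity.

\begin{corollary}\label{cor.BP}
Let the signal follow \eqref{eq.prior}, with $p\in(0,1)$ and
$0\le\eps<1$. Exclude the points with $\gamma>\gamma_0$ and
$R=R_l(\gamma)$. At every other $(R,\gamma)$, the MMSE has a large system
limit, and the following statements hold.
\begin{enumerate}
\item The limit is analytic in $(R,\gamma)$, except possibly at
$(R_0,\gamma_0)$. It jumps downward as $R$ increases through
$R_l(\gamma)$.
\item The error of BP is strictly larger than this limit if
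$\gamma>\gamma_0$ and $R_l(\gamma)<R\le R_{bp}(\gamma)$. Otherwise the two
are equal.
\end{enumerate}
In particular, if $\eps\ge\eps_*$, then BP is optimal for all $R$ and
$\gamma$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm.regions}, the minimizer $t^\circ(R)$ has no jump if
$\gamma\le\gamma_0$. Otherwise it has one jump, from $t_1$ to $t_3$ at
$R_l$, which crosses the curve $R=\cR(t)$ only at $t_2$. The hypothesis of
\cite{RP} therefore holds, and the MMSE converges to
$\mmse_\eps(t^\circ)$.

Away from the jump and from $(R_0,\gamma_0)$, the minimizer is continuous
in $(R,\gamma)$ and satisfies $\cR'(t^\circ)>0$. The implicit function
theorem gives part 1. By \cite{BM}, BP attains $\mmse_\eps$ at the
smallest fixed point. This point differs from $t^\circ$ exactly when
$R_l<R\le R_{bp}$. Since $\mmse_\eps$ is strictly decreasing, part 2
follows.
\end{proof}

Because $\eps_*>0$ for every $p$, Region 3 is nonempty for every sparse
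Gaussian signal, no matter how close $p$ is to one.

\section{Conclusion}
A concavity property of the Fisher information determines the performance
regions for all real mixtures of two zero mean Gaussians. It proves the
diagram found numerically in \cite{ZhuBaron}, the convergence of the BP
threshold left open there, and the disappearance of the thresholds
observed in \cite{Approx}.

Our proof does not cover complex or vector valued entries. We also do not
know whether a mixture of $k$ zero mean Gaussians always has at most
$2k-1$ fixed points. Finally, Corollary~\ref{cor.BP} identifies where BP
is suboptimal, but it makes no claim about other efficient algorithms in
that region.

\begin{thebibliography}{99}
\bibitem{Tanaka} T. Tanaka, ``A statistical-mechanics approach to
large-system analysis of CDMA multiuser detectors,'' \emph{IEEE Trans.
Inf. Theory}, vol. 48, no. 11, 2002.
\bibitem{GuoVerdu} D. Guo and S. Verd\'u, ``Randomly spread CDMA:
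Asymptotics via statistical physics,'' \emph{IEEE Trans. Inf. Theory},
vol. 51, no. 6, 2005.
\bibitem{ZhuBaron} J. Zhu and D. Baron, ``Performance regions in
compressed sensing from noisy measurements,'' arXiv:1302.4405, 2013.
\bibitem{Krzakala} F. Krzakala, M. M\'ezard, F. Sausset, Y. Sun, and
L. Zdeborov\'a, ``Probabilistic reconstruction in compressed sensing:
Algorithms, phase diagrams, and threshold achieving matrices,''
\emph{J. Stat. Mech.}, P08009, 2012.
\bibitem{Approx} J. Barbier, F. Krzakala, M. M\'ezard, and
L. Zdeborov\'a, ``Compressed sensing of approximately-sparse signals:
Phase transitions and optimal reconstruction,'' in \emph{Proc. Allerton
Conf. Commun., Control, and Computing}, 2012.
\bibitem{RP} G. Reeves and H. D. Pfister, ``The replica-symmetric
prediction for random linear estimation with Gaussian matrices is exact,''
\emph{IEEE Trans. Inf. Theory}, vol. 65, no. 4, 2019.
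\bibitem{BMDK} J. Barbier, N. Macris, M. Dia, and F. Krzakala, ``Mutual
information and optimality of approximate message-passing in random linear
estimation,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, no. 7, 2020.
\bibitem{GLM} J. Barbier, F. Krzakala, N. Macris, L. Miolane, and
L. Zdeborov\'a, ``Optimal errors and phase transitions in high-dimensional
generalized linear models,'' \emph{Proc. Natl. Acad. Sci.}, vol. 116,
no. 12, 2019.
\bibitem{WuVerdu} Y. Wu and S. Verd\'u, ``Optimal phase transitions in
compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, no. 10,
2012.
\bibitem{GWSV} D. Guo, Y. Wu, S. Shamai, and S. Verd\'u, ``Estimation in
Gaussian noise: Properties of the minimum mean-square error,'' \emph{IEEE
Trans. Inf. Theory}, vol. 57, no. 4, 2011.
\bibitem{GSV} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and
minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf.
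Theory}, vol. 51, no. 4, 2005.
\bibitem{BM} M. Bayati and A. Montanari, ``The dynamics of message passing
on dense graphs, with applications to compressed sensing,'' \emph{IEEE
Trans. Inf. Theory}, vol. 57, no. 2, 2011.
\bibitem{Borell} C. Borell, ``Complements of Lyapunov's inequality,''
\emph{Math. Ann.}, vol. 205, 1973.
\bibitem{Tulino} A. M. Tulino, G. Caire, S. Verd\'u, and S. Shamai,
``Support recovery with sparsely sampled free random matrices,''
\emph{IEEE Trans. Inf. Theory}, vol. 59, no. 7, 2013.
\bibitem{MMSEdim} Y. Wu and S. Verd\'u, ``MMSE dimension,'' \emph{IEEE
Trans. Inf. Theory}, vol. 57, no. 8, 2011.
\end{thebibliography}
\end{document}
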